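# The Minimax Regret of Time-Varying Bayesian Optimization for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian optimization when the unknown function drifts inside the unit ball of a reproducing kernel Hilbert space (RKHS), with total variation at most $P_T$ in the RKHS norm. We determine the minimax dynamic regret for every kernel. For $1\le P_T\le T/2$, it equals
$$P_T^{1/3}\,T^{2/3}\max_{1\le n\le T/P_T}\frac{\sqrt{1+\gamma_n}}{n^{1/6}},$$
where $\gamma_n$ is the maximum information gain. This holds up to factors polylogarithmic in the horizon and in the covering number of the domain. One algorithm attains the rate without knowing $P_T$, even when the action set changes every round. In particular, the two-armed rate $P_T^{1/3}T^{2/3}$ is attainable exactly when $\gamma_n$ grows no faster than $n^{1/3}$, up to logarithms. The main tool is a Kalman filter averaged over random Cantor sets of past rounds.

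## I. Introduction

In Bayesian optimization, a learner queries an unknown function, observes noisy values, and tries to collect nearly maximal rewards [1]. For a fixed function of bounded RKHS norm, the difficulty is known for general kernels. Regret $\widetilde O(\sqrt{T\gamma_T})$ is attainable [2], and Ma and Scarlett [3] recently proved a matching general lower bound.

The picture is much less complete when the function moves. Building on the variation budgets of [4], [5], Zhou and Shroff [6] bounded the total movement in the RKHS norm by $P_T$. With $P_T$ known, they obtained regret $\widetilde O(\gamma_T^{7/8}P_T^{1/4}T^{3/4})$ by restarting or windowing GP-UCB. Discounting gives a similar bound [7]. Hong, Li and Tewari [8] improved this to $\widetilde O(\gamma_T^{1/3}P_T^{1/3}T^{2/3})$ for a fixed action set and unknown budget. Iwazaki and Takeno [9] found the optimal rates for the Matérn and squared exponential kernels under a known budget in the supremum norm. For the RKHS budget, Cai and Scarlett [10] proved Matérn lower bounds that are polynomially smaller than all these upper bounds, and asked whether the upper bounds can be improved. With changing action sets, the dependence $P_T^{1/3}T^{2/3}$ was recently obtained for linear rewards and a known budget [11].

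This paper finds the optimal rate in the model of [6] for an arbitrary kernel.

- We give an algorithm that attains the rate in the abstract. It does not know $P_T$, allows changing action sets, and needs no assumption on eigenvalues, eigenfunctions or translation invariance.
- We prove a matching lower bound for each kernel separately, with a fixed action set and a known budget. Thus the curve $n\mapsto\gamma_n$ determines the minimax regret, and the factor $\gamma_T^{1/3}$ of [8] is polynomially too large whenever $\gamma_n\asymp n^\alpha$ with $0<\alpha<1$.

Several ingredients are adapted from earlier work. Layered elimination comes from [12], [2], reduction to online regression from [13], and inverse-propensity kernel estimates from [14]. Random trials at many scales come from [15], [16]. Our aggregation step combines minimum-distance tests [17], defensive forecasting [18], PAC-Bayesian exponential weights [19] and Maurey's sampling argument [20]. The hard functions in the lower bound are close to those of [3]. Percolation on trees is classical [21], but we know of no earlier use of it to build a filter.

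## II. Problem Statement and Preliminaries

Let $\mathcal X$ be a compact metric space. In round $t=1,\dots,T$, the learner sees a nonempty compact set $\mathcal X_t\subseteq\mathcal X$, picks $x_t\in\mathcal X_t$, and observes
$$y_t=f_t(x_t)+\eta_t .$$
The usual problem has $\mathcal X_t=\mathcal X$, and changing sets cover contextual problems. The pairs $(f_t,\mathcal X_t)$ are fixed before play. As in [8], [9], the noise variables are independent of each other and of the learner's coins. They satisfy $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda$.

**Regularity Assumptions.** The kernel $k$ is continuous, with $k(x,x)\le1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$ and feature map $\varphi(x)=k(\cdot,x)$. We assume $\|f_t\|\le1$.

Let $K\ge3$ be such that each $\mathcal X_t$ contains a $(1/T)$-net of at most $K$ points for the distance $\|\varphi(x)-\varphi(x')\|$. For a Hölder continuous kernel on $[0,1]^d$, one can take $\ln K=O(\ln T)$. Playing on these nets adds at most $1$ to the regret, so for the upper bound we assume $|\mathcal X_t|\le K$. Given $\delta\in(0,1)$, put $L=\ln(KT/\delta)$.

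**Time-varying Assumptions.** The budget and the dynamic regret are
$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|\le P_T,\qquad \mathcal R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f_t(x)-f_t(x_t)\Big).$$

**Information Gain.** Let $\gamma_n=\max_{x_1,\dots,x_n\in\mathcal X}\frac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big)$, with repetitions allowed. Define
$$\kappa(z)=\max_{n\in\mathbb N,\ 1\le n\le z}\frac{1+\gamma_n}{n^{1/3}},\qquad \Psi(T,P)=P^{1/3}T^{2/3}\sqrt{\kappa(T/P)} .$$

For a distribution $\pi$ on $\mathcal X$, let $C(\pi)=\mathbb E_\pi[\varphi\varphi^\top]$. The algorithms use the fractional versions
$$\Gamma(z)=1+\sup_\pi\ln\det\big(I+zC(\pi)\big),\qquad \bar\kappa_h=\sup_{1\le z\le 8^h}\frac{\Gamma(z)}{z^{1/3}} .$$
We write $\|u\|_Q^2=\langle u,Qu\rangle$. The symbol $\lesssim$ hides only absolute constants, and $\operatorname{clip}$ truncates to $[-1,1]$.

## III. Main Results

### A. Algorithms

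There are three layers. The first forecasts $f_t$ uniformly on given sets, the second turns forecasts into actions, and the third adapts to $P_T$.

**Algorithm 1: Track$(h)$.** For an integer $h\ge0$, put
$$H=8^h,\qquad G=2^h\bar\kappa_h,\qquad b=2h+3 .$$
The algorithm runs for at most $H$ rounds. In round $t$ it is shown a set $\mathcal A_t$ of at most $K$ points. It outputs a forecast $\hat f_t$ on $\mathcal A_t$ and a distribution $\pi_t$ on $\mathcal A_t$. It then receives $x_t\sim\pi_t$ and $y_t$.

*Bands.* Let $n_{-1}=0$ and $n_j=8^j$ for $0\le j\le h$. For $C=C(\pi)$, define the commuting positive semidefinite operators
$$M_j=(I+n_jC)^{-1},\qquad N_j=(n_j-n_{j-1})M_{j-1}M_j,$$
$$B_j=CN_j=M_{j-1}-M_j,\qquad \Lambda_j=CB_j .$$
An extra subscript $t$ means that $\pi=\pi_t$. Since $\sum_jB_j+M_h=I$,
$$f_t(x)=\sum_{j=0}^h g_{t,j}(x)+\langle M_{t,h}\varphi(x),f_t\rangle,\qquad g_{t,j}(x)=\langle B_{t,j}\varphi(x),f_t\rangle. \tag{1}$$
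Each band $g_{t,j}$ gets its own forecast $\hat g_{t,j}$, and $\hat f_t=\operatorname{clip}\sum_j\hat g_{t,j}$. We now fix $j$, omit it where possible, and set
$$n=8^j,\quad a=2^{j-h},\quad m=n/a^2,\quad v=baG,\quad \tau=24b^2aG .$$

*Random tree.* Take a complete binary tree of height $i_{\max}=h-j+1$. It has $2/a$ leaves, which have height $0$. Rounds are placed in the leaves from left to right. A leaf is closed once it holds $m$ rounds, or once the numbers $\sigma_t^2$ in (2) sum to more than $\tau$ over its rounds. We identify a node with the rounds below it.

Open each non-root node independently with probability $2^{-1/2}$. A node *survives* if all non-root nodes on its path to the root, itself included, are open. Let $S$ be the set of rounds in surviving leaves. The algorithm never samples $S$. It only uses expectations $\mathbb E_S$.

Give a node $J$ of height $i$ the weight $a_J=a2^{i/2}$. For a family $\zeta=(\zeta_J)$ of elements of $\mathcal H$, let $\Phi_t\zeta=\sum_{J\ni t}a_J\zeta_J$. Define
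$$Q_t=I+\sum_{s\in S,\,s<t}\Phi_s^\top\Lambda_s\Phi_s,\qquad \Sigma_t=\mathbb E_S\big[\Phi_tQ_t^{-1}\Phi_t^\top\,\big|\,t\in S\big],\qquad \sigma_t^2=b\operatorname{tr}(\Sigma_t\Lambda_t). \tag{2}$$
Here $\Phi_tQ_t^{-1}\Phi_t^\top$ is the Kalman covariance of a surrogate model. In that model, node $J$ adds an independent $\mathcal{GP}(0,a_J^2k)$ function to its rounds, and only rounds in $S$ are observed.

*Design.* The operators $\Sigma_{t,j}$ are known before $\pi_t$ is chosen. Choose $\pi_t$, by a fixed rule, so that for all $x\in\mathcal A_t$ and all $j$,
$$\|\varphi(x)\|^2_{N_{t,j}}\le b\,\Gamma(n_j),\qquad \|B_{t,j}\varphi(x)\|^2_{\Sigma_{t,j}}\le\sigma_{t,j}^2,\qquad \|M_{t,h}\varphi(x)\|^2\le \frac{b\,\Gamma(H)}H. \tag{3}$$
Claims 1 and 2 below show that such a design exists and that the leaves never run out.

*Linear filter.* For $x\in\mathcal A_t$ and $S\ni t$, let
$$u=B_t\varphi(x),\qquad \zeta=Q_t^{-1}\Phi_t^\top u,\qquad w_s=\mathbf 1[s\in S]\,\Phi_s\zeta\quad(s<t).$$
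Let $\mathcal E$ be the event that $t\in S$ and $\|\zeta\|_{Q_t}^2\le2\sigma_t^2$, and put $\bar w_s=\mathbb E_S[w_s\mid\mathcal E]$. Define
$$\tilde g_t(x)=\sum_{s<t}\langle\bar w_s,B_s\varphi(x_s)\rangle\,y_s,\qquad R_{p,t}(x)=u-\sum_{s=p}^{t-1}\Lambda_s\bar w_s\quad(p\le t),$$
and $R_{p,t}=0$ for $p>t$. A jump $z$ of the function at time $p$ will contribute $\langle R_{p,t}(x),z\rangle$ to the error of this filter.

*Correction.* An *expert* $\omega$ is a list of guessed jumps $(p_1,z_1),\dots,(p_q,z_q)$. It predicts
$$g_t^\omega(x)=\operatorname{clip}\Big(\tilde g_t(x)+\sum_{l=1}^q\langle R_{p_l,t}(x),z_l\rangle\Big).$$
Under the prior $\mu$, the length $q\ge1$ has probability $2^{-q}$. Given $q$, all entries are independent, with $p_l$ uniform on $\{1,\dots,H\}$ and $z_l\sim\mathcal N(0,a^2I)$. In infinite dimension, $z_l$ has independent Gaussian coordinates in an orthonormal basis, and the inner products above converge almost surely.

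Let $\theta=\max\{2,\ln K\}$ and $\lambda=1/(500v)$, and let $\|\cdot\|_\theta$ be the $\ell_\theta$ norm on $\mathbb R^{\mathcal A_t}$. Starting from $W_0^\omega=1$, forecast
$$\hat g_t=\arg\min_{g\in\mathbb R^{\mathcal A_t}}\int W_{t-1}^\omega\,\|g-g_t^\omega\|_\theta^2\,d\mu(\omega).$$
Let $d_t^\omega=\|\hat g_t-g_t^\omega\|_\theta$, and let $\xi_t^\omega$ be the gradient of $\frac12\|\cdot\|_\theta^2$ at $\hat g_t-g_t^\omega$. After the observation, set
$$o_t(x)=\langle\varphi(x),N_t\varphi(x_t)\rangle\,y_t,\qquad X_t^\omega=\langle\xi_t^\omega,\hat g_t-o_t\rangle,$$
$$W_t^\omega=W_{t-1}^\omega\exp\big(\lambda X_t^\omega-\lambda(d_t^\omega)^2/8\big).$$

**Algorithm 2: Base$(h)$.** Let $\bar\ell$ be the least nonnegative integer with $4^{\bar\ell}\ge H/G$. Keep copies $0,\dots,\bar\ell$ of Track$(h)$, each with its own clock. In round $t$:

1. Set $\mathcal A_{t,0}=\mathcal X_t$. For $\ell=0,\dots,\bar\ell$, show $\mathcal A_{t,\ell}$ to copy $\ell$ and obtain $\hat f_{t,\ell}$ and $\pi_{t,\ell}$. Set
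$$\mathcal A_{t,\ell+1}=\{x\in\mathcal A_{t,\ell}:\ \hat f_{t,\ell}(x)\ge\max\hat f_{t,\ell}-2^{-\ell}\}.$$
2. Draw $\ell_t\in\{0,\dots,\bar\ell\}$ with $\mathbb P[\ell_t=\ell]\propto2^\ell$. Propose $x_t\sim\pi_{t,\ell_t}$.
3. To *update*, give $(x_t,y_t)$ to copy $\ell_t$. The other copies forget this round.

**Algorithm 3: Adapt.** Let $\bar h=\lceil\log_8T\rceil$. The *$h$-blocks* are the consecutive intervals of $8^h$ rounds starting from round $1$; the last may be shorter. For a large absolute constant $c_1$, put
$$\beta_h=c_1L^{10}4^h\sqrt{\bar\kappa_h},\qquad U_h=8^{\bar h-h}\beta_h .$$
Each round gets an independent uniform label $\chi_t\in\{\star,0,\dots,\bar h\}$. The algorithm runs phases $i=\bar h,\bar h-1,\dots,0$. Phase $i$ starts with score zero and works as follows.

1. The *incumbent* is Base$(i)$, restarted at the beginning of the phase and of each $i$-block. It makes a proposal in every round, but is updated only in rounds labelled $\star$.
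2. At the start of each $h$-block with $h\le i$, launch an *$h$-trial* with probability $U_i/U_h$. This is a fresh copy of Base$(h)$. While active, it is played and updated in rounds labelled $h$. In every round not taken by a trial, play the incumbent's proposal.
3. The *lead* of a trial is $Z=\sum_s(\mathbf 1[\chi_s=h]-\mathbf 1[\chi_s=\star])\,y_s$, summed since its launch. The trial stops when $|Z|\ge4\beta_h$, or when its block or the phase ends. If $Z\ge4\beta_h$, it *wins* and adds $\beta_hU_h/U_i$ to the score.
4. If $i\ge1$, the phase ends once the score exceeds $c_2LU_i$, where $c_2$ is a large absolute constant.

### B. Regret Bounds

**Theorem 1.** *For every kernel, every $P_T\in[1,T]$ and every instance with variation at most $P_T$, Adapt satisfies, with probability at least $1-\delta$,*
$$\mathcal R(T)\lesssim L^{13}\,\Psi(T,P_T).$$

**Theorem 2.** *Let $\mathcal X_t=\mathcal X$, let the noise be standard Gaussian, and put $D=\max_{x,x'}\|\varphi(x)-\varphi(x')\|$. For every kernel, every $P_T\in[1,T/2]$ and every algorithm, some instance with variation at most $P_T$ has*
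$$\mathbb E\,\mathcal R(T)\gtrsim\frac{D}{\sqrt{\ln T}}\,\Psi(T,P_T).$$

**Remark.**

(1) The constant $D$ is positive unless the kernel is constant, in which case there is no regret. With $\delta=1/T$, the theorems identify $\Psi$ as the minimax expected regret, up to the factor $D$ and powers of $\ln(KT)$.

(2) If $\gamma_n=\widetilde\Theta(n^\alpha)$, the minimax regret is
$$\widetilde\Theta\big(P_T^{1/3}T^{2/3}\big)\ \text{ for }\alpha\le\tfrac13,\qquad \widetilde\Theta\big(P_T^{(1-\alpha)/2}T^{(1+\alpha)/2}\big)\ \text{ for }\alpha\ge\tfrac13 .$$
At $\alpha=1/3$ and $P_T=1$, the exponent of $T$ is $2/3$, compared with $7/9$ in [8]. The Matérn kernel has $\alpha=d/(2\nu+d)$ (see [3, Table 1]), so the lower bounds of [10] are tight up to logarithms.

(3) Since $\gamma_n\le n/2$, we always have $\sqrt{\kappa(T)}\lesssim(1+\gamma_T)^{1/3}$. For $K$-armed contextual linear bandits in dimension $d$, Theorem 1 therefore gives $\widetilde O(d^{1/3}P_T^{1/3}T^{2/3})$. The bound of [11] has $d^{1/2}$ and requires $P_T$.

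(4) Powers of $\ln K$ are not optimized. On a continuous domain they hide powers of the dimension, which we treat as fixed. We make no claim of computational efficiency.

## IV. Proofs of Theorems

Call a bound *likely* if its failure probability can be made at most $(\delta/KT)^c$, for any prescribed constant $c$, by enlarging its constants. We use polynomially many likely bounds, so they hold together with probability at least $1-\delta$. Throughout, $h\le\bar h\lesssim L$.

### A. Basic Inequalities

If $Q-I$ is positive semidefinite and trace class, then monotonicity and concavity of $\ln\det$ give
$$\ln\det(I+nC(\pi))\le\ln\det(Q+nC(\pi))\le\ln\det Q+n\max_x\|\varphi(x)\|_{Q^{-1}}^2. \tag{4}$$

Choose $n$ points greedily, each maximizing the current posterior variance $s_l^2\le1$ under unit noise. Let $Q=I+\sum_l\varphi(x_l)\varphi(x_l)^\top$. Then
$$n\max_x\|\varphi(x)\|^2_{Q^{-1}}\le\sum_ls_l^2\le2\sum_l\ln(1+s_l^2)=2\ln\det Q\le4\gamma_n .$$
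So (4) gives $\Gamma(n)\le1+6\gamma_n$. Also $\Gamma$ is nondecreasing, $\Gamma(z)/z$ is nonincreasing, and $\Gamma(1)\le2$. Hence
$$1\le\bar\kappa_h\le\bar\kappa_{h+1}\le4\bar\kappa_h,\qquad \bar\kappa_h\le8\kappa(8^h),\qquad G\le2H. \tag{5}$$

Let $\alpha$ be a function determined by the past, with $|\alpha|\le1$. Integrating out the noise and using $e^z\le1+z+z^2$ for $z\le3/2$ gives, conditionally on the past,
$$\ln\mathbb E\,e^{\alpha(x_t)y_t}\le\mathbb E[\alpha(x_t)f_t(x_t)]+3\,\mathbb E[\alpha(x_t)^2]. \tag{6}$$

Finally, let $Y_t\in[0,y]$ be adapted, with conditional means $\bar Y_t$. The Chernoff supermartingales show that it is likely that, for all $N$ at once,
$$\sum_{t\le N}Y_t\le2\sum_{t\le N}\bar Y_t+O(yL),\qquad \sum_{t\le N}\bar Y_t\le2\sum_{t\le N}Y_t+O(yL). \tag{7}$$

### B. Proof of Theorem 1

Both lemmas below concern a deterministic sequence of at most $H=8^h$ sets and functions, with total variation at most $V$.

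**Lemma 1.** *For Track$(h)$, it is likely that*
$$\sum_t\max_{x\in\mathcal A_t}|\hat f_t(x)-f_t(x)|^2\lesssim L^9G\,(1+V).$$

**Lemma 2.** *For Base$(h)$, it is likely that the regret is at most $\beta_h(1+V)$.*

We first deduce the theorem. By (5), $4\beta_h\le\beta_{h+1}\le8\beta_h$. Thus $U_h$ is nonincreasing and $\beta_hU_h$ is increasing. For $h\le i$, the launch probability is therefore at most one, and
$$\beta_h\le\beta_hU_h/U_i\le\beta_i\le U_i. \tag{8}$$
Let $i^*$ be the largest $i\le\bar h$ with $8^{\bar h-i}\ge P_T$. Then $8^{\bar h-i^*}<8P_T$ and $8^{i^*}<8T/P_T$, so (5) gives
$$U_{i^*}\lesssim L^{10}\Psi(T,P_T).$$
There are $O(L)$ phases. It suffices to show that phase $i^*$ never ends early and that each phase $i\ge i^*$ has regret $O(L^2U_{i^*})$.

Fix such a phase and condition on the history at its start. Imagine that its incumbent continues until time $T$. Imagine also that a trial is run to completion on every $h$-block, $h\le i$, that starts from then on. These imagined runs use the real labels and noise. They agree with the real runs while those are active, and they are independent of the launch coins.

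Let $r_t$ be the regret of the incumbent's proposal, and let $\bar r(F)=\sum_{t\in F}r_t/(\bar h+2)$. For an $h$-block $F$, write $\beta(F)=\beta_h$ and let $V(F)$ be the variation within $F$. For a prefix $F'$ of $F$, let $Z(F')$ be the trial's lead and $\operatorname{Reg}(F')$ its regret on its own rounds. The following bounds are likely:

- (a) $\sum_tr_t\lesssim L(U_i+\beta_iP_T)$;
- (b) $\operatorname{Reg}(F)\le\beta(F)(1+V(F))$;
- (c) $|Z(F')-\bar r(F')+\operatorname{Reg}(F')|\le\beta(F)$.

Indeed, given the labels, every copy of Base faces a deterministic instance. Lemma 2 gives (b), and bounds the incumbent's regret on the $\star$ rounds by $U_i+\beta_iP_T$. Since $r_t$ is determined before $\chi_t$, (7) gives (a). The quantity in (c) is the sum over $F'$ of
$$(\mathbf 1[\chi_t=h]-\mathbf 1[\chi_t=\star])\Big(\max_{\mathcal X_t}f_t+\eta_t\Big)+\Big(\mathbf 1[\chi_t=\star]-\frac1{\bar h+2}\Big)r_t .$$
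These are $O(1)$-sub-Gaussian martingale differences. Their sum is likely $O(\sqrt{8^hL})$, which is at most $\beta_h$.

Let $Y_F=\beta_hU_h/U_i$ if the launch coin of $F$ succeeds, and $Y_F=0$ otherwise. It has mean $\beta(F)$ and is at most $U_i$ by (8).

*Phase $i^*$ does not end early.* By (c), a win on $F$ requires $\bar r(F)\ge3\beta(F)$. The family of such blocks is independent of the launch coins, and its values $\beta(F)$ sum to at most $\sum_tr_t$. By (7) and (a), the score is $O(L(U_i+\beta_iP_T))$. For $i=i^*$ we have $\beta_iP_T\le U_i$, so the score stays below $c_2LU_i$.

*The incumbent has small regret during its phase.* Call $F$ *bad* if $V(F)\le1$ and $\bar r(F)\ge7\beta(F)$. By (b) and (c), the lead on a bad block never falls below $-3\beta(F)$, and it reaches $4\beta(F)$ by the end of the block. So every launched bad block contained in the phase wins.

Order the bad blocks that start in or after the first round of the phase by their last rounds. Those contained in the phase form a prefix of this list. The final score is $O(LU_i)$, since at most $\bar h+1$ trials win in one round. By (7), the values $\beta(F)$ of these blocks sum to $O(LU_i)$.

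Call a block *good* if it lies in the phase and $\bar r(F)<7\beta(F)$. Every other block meeting the phase is of one of three kinds:

- It is a bad block contained in the phase.
- It crosses an end of the phase. There are at most two such blocks for each $h$.
- It has $V(F)>1$. There are at most $\min\{P_T,8^{\bar h-h}\}$ such $h$-blocks, and this number times $\beta_h$ is at most $U_{i^*}$.

Hence the values $\beta(F)$ of these blocks sum to $O(LU_{i^*})$. Single rounds of the phase are good, so the maximal good blocks partition the phase. Each is either an $i$-block or one of at most eight children of a block that is not good. Therefore $\bar r(\text{phase})\lesssim LU_{i^*}$, that is,
$$\sum_{t\in\text{phase}}r_t\lesssim L^2U_{i^*}.$$

*The trials have small regret.* Before its last round, a trial has $Z>-4\beta_h$. By (c), a trial active on $F'$ has regret at most $\bar r(F')+5\beta_h+2$. The terms $\bar r(F')$ sum to at most $\sum_{t\in\text{phase}}r_t$. For each $h$, the sum of $\beta_h$ over successful launch coins has mean at most $U_i$. By (7) and (8), the total over all $h$ is $O(LU_i)$.

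The phase thus has regret $O(L^2U_{i^*})$, which proves Theorem 1. ∎

**Proof of Lemma 2.** Let $e_{t,\ell}=\max_{\mathcal A_{t,\ell}}|\hat f_{t,\ell}-f_t|\le2$. Fix $\ell$. Condition on the sequence $(\ell_t)$, and on the sampling coins and noise of all rounds with $\ell_t<\ell$. This determines every set $\mathcal A_{t,\ell}$, and leaves the coins and noise of the rounds with $\ell_t=\ell$ independent.

So Lemma 1 applies to copy $\ell$ on its own rounds, whose variation is at most $V$. Since $e_{t,\ell}$ is determined before $\ell_t$, and $\mathbb P[\ell_t=\ell]\ge2^{\ell-\bar\ell-1}$, (7) gives
$$\sum_t2^\ell e_{t,\ell}^2\lesssim2^{\bar\ell}L^9G(1+V). \tag{9}$$

Now fix $t$, and let $f^*_\ell=\max_{\mathcal A_{t,\ell}}f_t$. If $2e_{t,\ell}\le2^{-\ell}$, a maximizer of $f_t$ is retained and $f^*_{\ell+1}=f^*_\ell$. Otherwise, since a maximizer of $\hat f_{t,\ell}$ is retained,
$$f^*_\ell-f^*_{\ell+1}\le2e_{t,\ell}\le4\cdot2^\ell e_{t,\ell}^2 .$$
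Moreover, every $x\in\mathcal A_{t,\ell+1}$ satisfies
$$f^*_\ell-f_t(x)\le2^{-\ell}+2e_{t,\ell}\le2\cdot2^{-\ell}+2^\ell e_{t,\ell}^2 .$$
The regret in round $t$ is therefore at most $4\cdot2^{-\ell_t}+4\sum_\ell2^\ell e_{t,\ell}^2$.

We have $\mathbb E\,2^{-\ell_t}\le(\bar\ell+1)2^{-\bar\ell}$. By (7) and (9), the total regret is
$$O\big(LH2^{-\bar\ell}+2^{\bar\ell}L^{10}G(1+V)\big).$$
Finally, $2^{\bar\ell}\asymp\sqrt{H/G}$ by (5), and $\sqrt{HG}=4^h\sqrt{\bar\kappa_h}$. ∎

**Proof of Lemma 1.** The designs $\pi_t$, the leaves, the weights $\bar w_s$ and the vectors $R_{p,t}$ depend only on the sets $\mathcal A_t$. They are therefore deterministic. Inspecting eigenvalues gives
$$0\preceq B_j\preceq I,\qquad B_jCB_j\preceq\Lambda_j\preceq C,\qquad \|\Lambda_j\|\le8/n_j,$$
$$\operatorname{tr}B_j\le\operatorname{tr}(I-M_j)\le\Gamma(n_j),\qquad \operatorname{tr}(CM_h^2)\le\Gamma(H)/H. \tag{10}$$

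Fix a band. Note that $aG=2^j\bar\kappa_h\ge\Gamma(n)\ge1$ and $\|\Phi_t\|^2\le a^22^{i_{\max}+1}\le4$. Put $\Delta_1=f_1$ and $\Delta_p=f_p-f_{p-1}$ for $p\ge2$. We use four claims, proved afterwards.

**Claim 1.** *A design satisfying (3) exists.*

**Claim 2.** *The leaves never run out, and $\sum_t\sigma_t^2\le24b^2G$. The sum of $\sigma_t^2$ over any leaf is at most $2\tau$.*

**Claim 3.** *It is likely that, for all $t$ and $x\in\mathcal A_t$,*
$$\Big|\tilde g_t(x)+\sum_p\langle R_{p,t}(x),\Delta_p\rangle-g_t(x)\Big|\lesssim L\sigma_t. \tag{11}$$
*Moreover, for every $p$,*
$$\sum_t\max_{x\in\mathcal A_t}\|R_{p,t}(x)\|^2\lesssim L^5G/a. \tag{12}$$

**Claim 4.** *It is likely that, for every distribution $\mu^*$ on experts,*
$$\sum_t\|\hat g_t-g_t\|_\infty^2\lesssim\mathbb E_{\mu^*}\sum_t\|g_t^\omega-g_t\|_\infty^2+v\big(\mathrm{KL}(\mu^*\|\mu)+L\big).$$

The purpose of the random tree is to make (12) hold for *every* $p$, because the environment may spend its budget at any times it likes.

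Let $V'=\sum_p\|\Delta_p\|\le1+V$ and $q=\lceil(1+V)/a\rceil$, so that $qa\le2(1+V)$. Under $\mu^*$, draw $q$ independent pairs with
$$\mathbb P[p_l=p]=\frac{\|\Delta_p\|}{V'},\qquad z_l\mid p_l\ \sim\ \mathcal N\Big(\frac{V'}q\,\frac{\Delta_{p_l}}{\|\Delta_{p_l}\|},\ a^2I\Big).$$
If $V'=0$, take $p_l=1$ and mean zero. Each Gaussian mean has norm at most $a$, so
$$\mathrm{KL}(\mu^*\|\mu)\le q\big(\ln2+\ln H+\tfrac12\big)\lesssim Lq .$$

Under $\mu^*$, the correction $\sum_l\langle R_{p_l,t}(x),z_l\rangle$ has mean $\sum_p\langle R_{p,t}(x),\Delta_p\rangle$. To bound its fluctuation we use Nemirovski's inequality [22]: independent centered vectors $Y_l\in\mathbb R^K$ satisfy
$$\mathbb E\Big\|\sum_lY_l\Big\|_\infty^2\lesssim\ln K\sum_l\mathbb E\|Y_l\|_\infty^2 .$$
The Gaussian maximal inequality gives
$$\mathbb E\Big[\max_x\langle R_{p_l,t}(x),z_l\rangle^2\,\Big|\,p_l\Big]\lesssim La^2\max_x\|R_{p_l,t}(x)\|^2 .$$
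Clipping only reduces the error, since $|g_t|\le1$. Combining these bounds with Claims 2 and 3,
$$\mathbb E_{\mu^*}\sum_t\|g_t^\omega-g_t\|_\infty^2\lesssim L^2\sum_t\sigma_t^2+L^2qa^2\cdot\frac{L^5G}a\lesssim L^7G(1+V).$$
Also $vLq\lesssim L^2G(1+V)$. Claim 4 now gives $\sum_t\|\hat g_t-g_t\|_\infty^2\lesssim L^7G(1+V)$ for each band.

By (3), the squares of the last term of (1) sum to at most $b\,\Gamma(H)\le bG$, uniformly over the choice of $x$ in each round. Applying Cauchy–Schwarz to the $h+2$ terms of (1) proves the lemma. ∎

**Proof of Claim 1.** The left sides in (3) are $b$ nonnegative functions $\psi_l(x,\pi)$, each continuous in $\pi$. Map $\pi$ to the set of mixtures $\frac1b\sum_l\pi_l'$, where $\pi'_l$ is supported on the maximizers of $\psi_l(\cdot,\pi)$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem.

At the fixed point, $\max_x\psi_l\le b\,\mathbb E_\pi\psi_l$ for every $l$. The three types of expectation are $\operatorname{tr}B_j$, $\operatorname{tr}(\Sigma_{t,j}B_jCB_j)$ and $\operatorname{tr}(CM_h^2)$. Now apply (10). ∎

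**Proof of Claim 2.** Suppose that rounds $1,\dots,N$ have been placed in leaves. For $t\in S$, let $z_t=\operatorname{tr}(\Phi_tQ_t^{-1}\Phi_t^\top\Lambda_t)$, which is at most $4$. Then
$$\ln\det Q_{t+1}-\ln\det Q_t\ge\ln(1+z_t)\ge z_t/3 .$$
Each round belongs to $S$ with probability $2^{-i_{\max}/2}$. Hence
$$\sum_{t\le N}\operatorname{tr}(\Sigma_t\Lambda_t)\le3\cdot2^{i_{\max}/2}\,\mathbb E_S\ln\det Q_{N+1}.$$
Fischer's inequality bounds a positive definite determinant by the product of the determinants of its diagonal blocks:
$$\ln\det Q_{N+1}\le\sum_J\ln\det\Big(I+a_J^2\sum_{s\in S\cap J}\Lambda_s\Big).$$

A node $J$ of height $i$ survives with probability $2^{-(i_{\max}-i)/2}$, and its term vanishes otherwise. Given that it survives, each of its at most $2^im$ rounds is in $S$ with probability $2^{-i/2}$. By Jensen's inequality and $\Lambda_s\preceq C(\pi_s)$, the conditional mean of its term is at most
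$$\Gamma\big(a^22^i\cdot2^{-i/2}\cdot2^im\big)=\Gamma(n2^{3i/2})\le\bar\kappa_{h+1}2^j2^{i/2}\le4aG\,2^{i/2}.$$
Here we used $n2^{3i/2}\le8^{h+1}$ and (5). There are $2^{i_{\max}-i}$ nodes of height $i$, so
$$\sum_{t\le N}\operatorname{tr}(\Sigma_t\Lambda_t)\le3\sum_{i=0}^{i_{\max}}2^{i_{\max}}\cdot4aG=24(i_{\max}+1)G\le24bG .$$

Thus $\sum_{t\le N}\sigma_t^2\le24b^2G=\tau/a$, and fewer than $1/a$ leaves have been closed by the threshold. If $N<H$, fewer than $H/m=1/a$ have been closed for holding $m$ rounds. There are $2/a$ leaves, so round $N+1$ can be placed, and induction applies. The bound on each leaf follows from $\sigma_t^2\le4b\le\tau$. ∎

**Proof of Claim 3.** Fix $t$ and $x$. By (3), $\mathbb E_S[\|\zeta\|_{Q_t}^2\mid t\in S]=\|u\|_{\Sigma_t}^2\le\sigma_t^2$. Hence $\mathbb P[\mathcal E\mid t\in S]\ge1/2$. On $\mathcal E$,
$$\|\zeta\|^2+\sum_{s<t}\|w_s\|_{\Lambda_s}^2=\|\zeta\|^2_{Q_t}\le2\sigma_t^2. \tag{13}$$

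Let $\alpha_s(x')=\langle\bar w_s,B_s\varphi(x')\rangle$. By (10), (13) and convexity,
$$|\alpha_s|\le3\sigma_t,\qquad \sum_s\mathbb E_{\pi_s}\alpha_s^2\le\sum_s\|\bar w_s\|^2_{\Lambda_s}\le2\sigma_t^2 .$$
Applying (6) to $\pm\alpha_s/(3\sigma_t)$ shows that $|\tilde g_t(x)-\mathbb E\tilde g_t(x)|\lesssim L\sigma_t$ is likely. (If $\sigma_t=0$, all $\alpha_s$ vanish.) Substituting $f_s=\sum_{p\le s}\Delta_p$ gives
$$g_t(x)-\mathbb E\tilde g_t(x)=\langle u,f_t\rangle-\sum_{s<t}\langle\Lambda_s\bar w_s,f_s\rangle=\sum_p\langle R_{p,t}(x),\Delta_p\rangle .$$
This proves (11).

For (12), put $\rho_t=u$, $\rho_s=-\Lambda_sw_s$ for $s<t$, and $\rho_s=0$ for $s>t$. Write $\rho(F)=\sum_{s\in F}\rho_s$. Then
$$R_{p,t}(x)=\mathbb E_S\big[\rho(\{p,\dots,t\})\mid\mathcal E\big].$$
The equation $Q_t\zeta=\Phi_t^\top u$ reads $\zeta=\sum_s\Phi_s^\top\rho_s$, that is, $\zeta_J=a_J\rho(J)$. So on $\mathcal E$, every node $J$ of height $i$ satisfies
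$$\|\rho(J)\|\le\sqrt2\,\sigma_t\,a^{-1}2^{-i/2}. \tag{14}$$
If $F$ is a subset of one leaf and $t\notin F$, then (10), (13) and Cauchy–Schwarz give
$$\|\rho(F)\|\le\sqrt{8m/n}\cdot\sqrt2\,\sigma_t=4\sigma_t/a. \tag{15}$$

Let $i(p,t)$ be the height of the lowest node containing both $p$ and $t$. Given $t\in S$, the ancestor of $p$ at height $i\le i(p,t)$ survives with probability $2^{-(i(p,t)-i)/2}$. Given $\mathcal E$, this probability at most doubles. The vectors $\rho_s$ vanish on a node that does not survive. Split $\rho(\{p,\dots,t\})$ into the following pieces.

- The leaf of $p$, with its rounds before $p$ removed. This piece has norm $O(\sigma_t/a)$ by (14) and (15). It is nonzero with probability $O(2^{-i(p,t)/2})$.
- For each $i<i(p,t)$, the right sibling of the height-$i$ ancestor of $p$, if there is one. This piece has norm $O(\sigma_ta^{-1}2^{-i/2})$ by (14). It vanishes unless its parent survives, which has probability $O(2^{-(i(p,t)-i)/2})$.

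Each piece has conditional mean norm $O(\sigma_ta^{-1}2^{-i(p,t)/2})$. There are $O(L)$ pieces, so
$$\max_x\|R_{p,t}(x)\|^2\lesssim L^2\sigma_t^2\,a^{-2}\,2^{-i(p,t)}.$$
The rounds $t$ with $i(p,t)=i$ occupy at most $2^i$ leaves. By Claim 2,
$$\sum_t\sigma_t^2\,2^{-i(p,t)}\le2\tau(i_{\max}+1)\lesssim L^3aG .$$
The last two displays give (12). ∎

**Proof of Claim 4.** We omit $t$ and $\omega$ where possible. Clipping cannot increase the strictly convex objective defining $\hat g$, so $\|\hat g\|_\infty\le1$. Since $K^{1/\theta}\le e$, we have $d\le2e$. With $\theta'$ the exponent dual to $\theta$,
$$\langle\xi,\hat g-g^\omega\rangle=d^2,\qquad \|\xi\|_{\theta'}=d,\qquad \|\xi\|_1\le ed .$$
Optimality of $\hat g_t$ gives
$$\int W_{t-1}^\omega\,\xi_t^\omega\,d\mu(\omega)=0. \tag{16}$$

Because $N_tC(\pi_t)=B_t$, the vector $o_t$ has conditional mean $g_t$. So $X$ has conditional mean $\bar X=\langle\xi,\hat g-g\rangle$, and $|\bar X|\le2ed$. By (3) and (10), for $x\in\mathcal A_t$,
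$$|\langle\varphi(x),N_t\varphi(x_t)\rangle|\le v,\qquad \mathbb E\langle\varphi(x),N_t\varphi(x_t)\rangle^2=\|\varphi(x)\|^2_{N_tB_t}\le v .$$
Hence $\langle\xi,o_t\rangle=\alpha(x_t)y_t$, where $|\alpha|\le edv\le1/\lambda$ and $\mathbb E\alpha^2\le e^2d^2v$. By (6) and $\lambda=1/(500v)$, conditionally on the past,
$$\ln\mathbb E\,e^{\pm\lambda(X-\bar X)}\le\lambda d^2/16,\qquad (\lambda\bar X)^2\le\lambda d^2/16,\qquad |\lambda\bar X|\le\tfrac12. \tag{17}$$

Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, it follows that
$$\mathbb E\,e^{\lambda X-\lambda d^2/8}\le1+\lambda\bar X .$$
Together with (16), this shows that $\int W_t^\omega\,d\mu$ is a supermartingale. By (17), so is
$$\int\exp\Big(\lambda\sum_{s\le t}\big(\bar X_s^\omega-X_s^\omega-(d_s^\omega)^2/8\big)\Big)\,d\mu .$$
Both start at one, so it is likely that both end below $e^{O(L)}$. Apply the inequality $\mathbb E_{\mu^*}\psi\le\mathrm{KL}(\mu^*\|\mu)+\ln\int e^\psi d\mu$ to each, and add:
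$$\mathbb E_{\mu^*}\sum_t\big(\bar X_t-d_t^2/4\big)\lesssim v\big(\mathrm{KL}(\mu^*\|\mu)+L\big).$$

Finally,
$$\bar X=d^2+\langle\xi,g^\omega-g\rangle\ge\tfrac12d^2-\tfrac12\|g^\omega-g\|_\theta^2 .$$
Thus $\mathbb E_{\mu^*}\sum_td_t^2$ is at most a constant times the right side of the claim. The claim follows from $\|\hat g-g\|_\infty^2\le2d^2+2\|g^\omega-g\|_\infty^2$. ∎

### C. Proof of Theorem 2

Assume $D>0$. Let $N=T/P_T\ge2$, fix an integer $n\in[1,N]$, and put
$$m=\big\lfloor(nN^2/4)^{1/3}\big\rfloor,\qquad a=\frac m{2N}.$$
Then $1\le m\le T$, $ma^2\le n/16$, and $\frac17(n/N)^{1/3}\le a\le\frac12$.

Split time into $\lfloor T/m\rfloor$ blocks of $m$ rounds. Each block gets one function of norm at most $a$, and leftover rounds keep the last function. The variation is then at most $2aT/m=P_T$.

We choose the functions in order. Suppose those of the earlier blocks are fixed. Let $\pi$ be the expected empirical distribution of the algorithm's actions in the next block when the function there is zero. The expectation includes the randomness of the earlier blocks, so the resulting instance is deterministic. Define
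$$Q=I+nC(\pi),\qquad \bar\varphi=\mathbb E_\pi\varphi,\qquad s=\max_x\|\varphi(x)-\bar\varphi\|_{Q^{-1}}>0 .$$
Let $x^*$ attain the maximum, and assign to the block the function
$$g=\frac as\,Q^{-1}(\varphi(x^*)-\bar\varphi).$$
It satisfies $\|g\|^2+n\,\mathbb E_\pi g^2=\|g\|_Q^2=a^2$. Also $|g(x)-\mathbb E_\pi g|\le as$ for all $x$, and $g(x^*)-\mathbb E_\pi g=as$.

The block's regret with respect to $g$ therefore lies in $[0,2mas]$. It has mean $mas$ when the observations come from the zero function. The KL divergence from that law to the law under $g$, through the end of the block, is $\frac m2\mathbb E_\pi g^2\le1/32$. By Pinsker's inequality, the two laws are within $1/8$ in total variation. So the expected regret of the block under $g$ is at least $\frac34mas$.

The blocks cover at least $T/2$ rounds. If $s_{\min}$ is the least of their values $s$, then
$$\mathbb E\,\mathcal R(T)\gtrsim P_T^{1/3}T^{2/3}\,n^{1/3}s_{\min}. \tag{18}$$

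It remains to bound $s$ from below for arbitrary $\pi$. Let $s_0=\max_x\|\varphi(x)\|_{Q^{-1}}$. Since $\bar\varphi\bar\varphi^\top\preceq C(\pi)\preceq Q/n$, we have $s\ge s_0-n^{-1/2}$. For $0\le z\le n$ we have $\ln(1+z)\le(1+\ln(1+n))\frac z{1+z}$, so
$$\ln\det Q\le(1+\ln(1+n))\operatorname{tr}\big(nC(\pi)Q^{-1}\big)\le(1+\ln(1+n))\,ns_0^2 .$$
Apply (4) to the empirical distribution of $n$ points attaining $\gamma_n$. This gives $\gamma_n\le L_0\,ns_0^2$, where $L_0=1+\frac12\ln(1+T)$.

We use one of two choices of $n$. If $n$ attains $\kappa(N)$, then
$$n^{1/3}s\ge\sqrt{\frac{\gamma_n}{L_0\,n^{1/3}}}-1\ge\sqrt{\frac{\kappa(N)}{L_0}}-2 .$$
If $n=1$, then $Q\preceq2I$, so $s\ge D/3$. Since $D\le2$, we have $\max\{y-2,D/3\}\ge Dy/12$ for all $y\ge0$. Taking the better choice in (18) proves the theorem. ∎

## V. Conclusion

Under an RKHS variation budget, the minimax dynamic regret of every kernel is governed by the largest value of $(1+\gamma_n)/n^{1/3}$ over $n\le T/P_T$. An unknown budget and changing action sets cost only logarithmic factors. The results assume an environment fixed in advance and independent noise. For $P_T<1$, they give only the upper bound at $P_T=1$. Whether a polynomial-time algorithm can attain the same rate for all kernels remains open.
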